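# The Sharp Restricted Isometry Threshold for Random Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probing a linear, time-invariant system with a random sequence and recording $k$ consecutive outputs produces a $k\times n$ random Toeplitz matrix. Haupt, Bajwa, Raz and Nowak showed that this matrix has the restricted isometry property (RIP) of order $S$ when $k\gtrsim S^2\log n$. Krahmer, Mendelson and Rauhut lowered the requirement to $k\gtrsim\delta^{-2}S\log^2S\log^2n$, where $\delta$ is the RIP parameter. This paper determines the exact asymptotic threshold, including its constant. For binary, uniform and Gaussian probes, and whenever $k\le n\le S^{o(\log\log S)}$, RIP appears at $k=(2+o(1))\,\delta^{-1}S\log S\log\log S$. The limits of both extreme restricted eigenvalues are also identified.

## I. Introduction

Compressed sensing recovers a sparse vector from few linear observations, and its standard guarantees assume that the observation matrix satisfies RIP. For Toeplitz matrices generated by an i.i.d. probe, Haupt, Bajwa, Raz and Nowak [1, Theorems 5 and 7] proved RIP with $O(S^2\log n)$ rows. They left open whether $O(S\log n)$ rows suffice. The best published bound known to us for this model is $O(\delta^{-2}S\log^2S\log^2n)$ [3].

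We show that, in a range of dimensions containing every polynomial relation between $S$ and $n$, the number of rows that is necessary and sufficient is

$$k=(2+o(1))\,\frac{S\log S\,\log\log S}{\delta}.$$

For $S=n^{\theta}$ with $0<\theta<1$, this replaces the factor $\log^4n$ of [3] by $\log n\log\log n$, and $\delta^{-2}$ by $\delta^{-1}$. It also shows that $O(S\log n)$ rows do not suffice.

Section II specifies the model and its use in channel estimation. Section III states and proves the main theorem. Section IV discusses its scope and earlier work.

### A. The Restricted Isometry Property

*Definition 1:* Let $\lambda_-(S)$ and $\lambda_+(S)$ be the minimum and maximum of $\|Xz\|_2^2$ over unit vectors $z\in\mathbb R^n$ with at most $S$ nonzero entries. The matrix $X$ satisfies $RIP(S,\delta)$ if $1-\delta\le\lambda_-(S)\le\lambda_+(S)\le1+\delta$.

All logarithms are natural.

## II. Random Probing and Sparse Channel Estimation

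Let $(x_i)_{i\in\mathbb Z}$ be i.i.d. with a fixed law, either bounded or Gaussian, such that

$$\mathbb Ex_i=0,\qquad \mathbb Ex_i^2=1,\qquad \mathbb Ee^{tx_i}\le e^{t^2/2}\quad(t\in\mathbb R).\tag{1}$$

This covers the $\pm1$, uniform and Gaussian probes of [1]. It also covers their ternary probes when the probability of a nonzero symbol is at least $1/3$. Up to a shift of indices, the observation matrix for training without guard intervals is

$$X=k^{-1/2}\,(x_{i-j})_{0\le i<k,\ 0\le j<n}.\tag{2}$$

For binary probing and Gaussian noise of variance $\sigma^2$, the Dantzig selector [4] estimates an $S$-sparse channel with squared error $O(\sigma^2S\log n/k)$, with high probability [1, Theorem 2]. The requirement on $k$ in that theorem serves only to ensure $RIP(2S,\delta)$ for some $\delta<\sqrt2-1$. In the regime of Theorem 1 below, $k\ge10\,S\log S\log\log S$ observations therefore suffice.

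## III. The RIP Threshold for Random Toeplitz Matrices

*Theorem 1:* Assume (1). Let $S\to\infty$ with $k\le n$ and $\log n=o(\log S\log\log S)$. If $k/(S\log S\log\log S)\to\alpha\in(0,\infty)$, then the matrix (2) satisfies

$$\lambda_-(S)\to1,\qquad\lambda_+(S)\to1+\frac2\alpha\qquad\text{in probability}.$$

Consequently, for fixed $\delta,\eta\in(0,1)$, the probability of $RIP(S,\delta)$ tends to

- $1$, if $k\ge(2+\eta)\,\delta^{-1}S\log S\log\log S$;
- $0$, if $k\le(2-\eta)\,\delta^{-1}S\log S\log\log S$.

The upper estimate rests on two descriptions of the spectrum of a sparse vector. The first covers the whole spectrum, and its cost gives the constant $2$. The second has negligible cost and misses only a negligible part of the energy.

### A. Blocks, Descriptions and Envelopes

Put $m=2k$, $L=\log m$ and $\ell=\log L$, so that

$$SL\ell=(1+o(1))\,k/\alpha,\qquad S\log n=o(m).\tag{3}$$

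Fix $\varepsilon\in(0,1/10)$ and an integer $R\ge1$. Constants $C,c>0$ may depend on $\alpha$, $\varepsilon$ and the law of the probe, but **not on $R$**. The constant in $O(\varepsilon)$ is absolute. All $o(\cdot)$ terms refer to $S\to\infty$ with $\varepsilon$ and $R$ fixed, and are uniform in the vectors and sets involved.

On $\mathbb Z_m$, let $e_\xi(t)=e^{2\pi i\xi t/m}$ and $\hat y(\xi)=\sum_ty(t)\overline{e_\xi(t)}$. Let $P_F$ be the orthogonal projection onto the frequencies in $F$.

**Blocks.** Cut $z\in\mathbb R^n$ into $\lceil n/k\rceil$ blocks $z_b(t)=z(bk+t)$, $0\le t<k$, and extend each block by zero to $\mathbb Z_m$. Define $x^b$ on $\mathbb Z_m$ by $x^b(t)=x_{t-bk}$ for $-k\le t<k$. For a family $y=(y_b)$ of complex functions on $\mathbb Z_m$, write

$$\hat y(\xi)=(\hat y_b(\xi))_b,\qquad Y_y=\sum_bx^b*y_b .$$

Then $\sqrt k\,Xz$ is the restriction of $Y_z$ to $[0,k)$. The spectrum of $Y_y$ lies in the support of $\hat y$. Segments $x^b$ whose indices have the same parity are disjoint, so

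$$\mathbb E|Y_y(t)|^2\le2\|y\|_2^2,\qquad \|x\mapsto Y_y\|_{\rm op}\le\sqrt2\max_\xi\|\hat y(\xi)\|_2 .\tag{4}$$

Let $\mathcal N$ be the union, over supports of size $S$, of $(1/S)$-nets of the corresponding unit spheres. We can take $|\mathcal N|\le(3nS)^S=e^{o(m)}$. The extremes of $\|Xz\|_2^2$ on $\mathcal N$ differ from $\lambda_\pm(S)$ by at most $2\lambda_+(S)/S$, so it suffices to treat $\mathcal N$. Let $\mathcal Y$ be the set of normalized nonzero blocks $z_b/\|z_b\|_2$ with $z\in\mathcal N$.

**Descriptions.** Put $\rho=1+\varepsilon$ and $a_j=\rho^{-j}\sqrt S$. Let $J\le CL$ be the first index with $a_J\le1$.

A *code* assigns lengths to messages so that $\sum e^{-\text{length}}\le1$. An element of a known set of size $N$ can be given length $\log N$, and an integer $N\ge0$ can be given length $2\log(N+2)$. Lengths add under concatenation.

A *scheme* assigns $J$ successive messages to each member of a finite family. The code for a message may depend on the earlier messages, but not otherwise on the member, and never on the probe. Write $M_j$ for the first $j$ messages and $H_j$ for their total length. Then $\sum_{M_j}e^{-H_j}\le1$. We define

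$$\text{cost}=\sum_{j=1}^Ja_j^2(H_j-H_{j-1}),\qquad\text{so that}\qquad\sum_ja_j^2H_j\le C\cdot\text{cost}.$$

By (3), lengthening every message by $O(\log n)$ adds only $o(m)$ to the cost.

**Envelopes.** An *envelope* is a sequence of sets $K_1,\dots,K_J\subset\mathbb Z_m$ such that $K_J=\mathbb Z_m$ and $M_j$ determines $K_j$. Its *mass* is $\sum_ja_j^2|K_j|$. For $y\in\mathcal Y$, put

$$D_j=\{\xi:a_j<|\hat y(\xi)|\le a_{j-1}\}\quad(1\le j<J),\qquad D_J=\{\xi:|\hat y(\xi)|\le a_{J-1}\}.$$

The envelope *misses* the frequencies in $\bigcup_j(D_j\setminus K_j)$.

*Lemma 1:* Consider a scheme of cost at most $\Gamma$, where $S\le\Gamma\le Cm$, and an integer $0\le j_1\le C$. Suppose $M_{\min(j+j_1,J)}$ determines a quadratic form $Q_j$ in independent variables satisfying (1). Suppose also that $\|Q_j\|_{\rm op}\le Ca_j^2$ and $\sum_ja_j^2\operatorname{rank}Q_j\le Cm$. Then

$$\mathbb E\max\sum_j|Q_j-\mathbb EQ_j|\le C\sqrt{\Gamma m},$$

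where the maximum is over the family.

*Proof:* The Hanson–Wright inequality [5] gives $|Q_j-\mathbb EQ_j|\le Ca_j^2(\sqrt{t\operatorname{rank}Q_j}+t)$ except with probability $2e^{-t}$. Take $t=H_{\min(j+j_1,J)}+j+u$, and apply the union bound over $j$ and the messages. By Cauchy–Schwarz, outside probability $2e^{-u}$ the maximum is at most $C(\sqrt{m(\Gamma+Su)}+\Gamma+Su)$. Integrate over $u$. ■

### B. An Envelope with the Exact Cost

We use entropic mirror descent. The idea of charging the corrections at all levels to one entropy potential also appears in [6].

*Lemma 2:* Let $I$ be a finite set and $1\le s\le|I|$. To each $w\in\mathbb R^I$ one can assign a law $p_w$ on pairs $(i,\sigma)\in I\times\{\pm1\}$, with $\sum p_w^2\le3/s$, so that the following holds. If $y\in\mathbb R^I$ is an $s$-sparse unit vector, $w_1,\dots,w_T\in\mathbb R^I$, and $p_t=p_{w_1+\dots+w_{t-1}}$, then

$$\sum_{t}\Big[\frac{\langle w_t,y\rangle}{\sqrt s}-\log\mathbb E_{p_t}e^{\sigma w_t(i)}\Big]\le\log\frac{6|I|}s .\tag{5}$$

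We call the bracket the *gain* of the step $w_t$.

*Proof:* Let $p_w$ maximize $\mathbb E_p\,\sigma w(i)-\mathrm{KL}(p\|\text{uniform})$ over the convex set of laws with $\sum p^2\le3/s$. Let $\Psi(w)$ be the maximum.

By the Pythagorean inequality for relative entropy [7], the objective at any admissible $p$ is at most $\Psi(w)-\mathrm{KL}(p\|p_w)$. The Gibbs variational formula then gives

$$\Psi(w+w')\le\Psi(w)+\log\mathbb E_{p_w}e^{\sigma w'(i)}.$$

Now put mass $|y(i)|/\sqrt s$ at $(i,\operatorname{sign}y(i))$ and spread the remaining mass uniformly. This law has $\sum p^2\le2/s+1/|I|\le3/s$. By Jensen's inequality, its relative entropy is at most $\log(6|I|/s)$. Hence $\Psi(w)\ge\langle w,y\rangle/\sqrt s-\log(6|I|/s)$. Telescoping from $\Psi(0)=0$ proves (5). ■

*Lemma 3:* Fix $\tau\in(0,1]$. Consider $e^{o(m)}$ real $S$-sparse unit vectors $y$ with $q\le n$ blocks, each equipped with an envelope. Put $\Delta=8\tau^{-2}S\log(6qm/S)$. At additional cost $C\Delta\log(2+\text{mass}/\Delta)+o(m)$, the messages $M_j$ can be made to determine vectors $\zeta_j$ with

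$$\|\hat y(\xi)-\hat\zeta_j(\xi)\|_2\le\tau a_j\qquad(\xi\in K_j).$$

In particular, on $\mathcal Y$ an envelope of mass at most $me^{2\sqrt L}$ can be *tightened* to mass $Cm$. This has additional cost $o(m)$ and does not change the missed frequencies.

*Proof:* Attach to each pair $(j,\xi)$ a list of independent uniform vectors $\chi\in\{\pm1,\pm i\}^q$. Use Lemma 2 with $s=S$. For the current law $p$, put $\zeta=\sqrt S\,(p(\cdot,+)-p(\cdot,-))$.

Process $j=1,\dots,J$ in order. While some $\xi\in K_j$ has $\|\hat y(\xi)-\hat\zeta(\xi)\|_2>\tau a_j$, try the next unused $\chi$ in its list. The attempt succeeds if

$$\operatorname{Re}\sum_b\chi_b(\hat y_b(\xi)-\hat\zeta_b(\xi))\ge\tau a_j/2.$$

By symmetry and the Paley–Zygmund inequality, this has conditional probability at least $1/24$.

On success, take the step $w(b,t)=\eta\operatorname{Re}(\chi_b\overline{e_\xi(t)})$ with $\eta=\tau a_j/(2\sqrt S)$. By Hoeffding's lemma, its gain is at least $\eta^2/2$. If $T_j$ counts the attempts at level $j$, then (5) gives $\mathbb E\sum_ja_j^2T_j\le24\Delta$.

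Thus $\sum_ja_j^2T_j\le48\Delta$ with probability at least $1/2$. Since $2^{-m}e^{o(m)}<1$, there are $m$ fixed collections of lists such that, for every $y$, one of them achieves this bound. The first message names that collection.

Message $j$ gives $T_j$, the multiset of attempted frequencies, and which of the used list entries succeeded. This determines the sum of the steps, and hence the vector $\zeta_j$ at the end of level $j$. Its length is at most $T_j\log(2e(1+|K_j|/T_j))+O(L)$. Concavity of the logarithm gives the stated cost.

To tighten, take $\tau=1/4$ and, for $j<J$, keep only those $\xi\in K_j$ with $|\hat\zeta_j(\xi)|>a_j/2$. This keeps $D_j\cap K_j$. Every kept frequency has $|\hat y(\xi)|>a_j/4$, so Parseval's identity bounds the new mass by $Cm$. The additional cost is at most $CS\ell\sqrt L+o(m)=o(m)$. ■

For $y\in\mathcal Y$, put $s(y)=\max\{\|y\|_0,\lceil S/R\rceil\}$.

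*Lemma 4:* There is a scheme on $\mathcal Y$ of cost at most $(1+O(\varepsilon))\,s(y)L\ell$ whose envelopes have mass at most $Cm$ and miss nothing.

*Proof:* Announce $s=s(y)$ and use Lemma 2. Process the levels $j<J$ in order. If $a_j\ge\sqrt s$, put $K_j=\emptyset$.

Otherwise let $\eta=2a_j/\sqrt s\le2$. Call $\xi$ *regular* for the current law $p$ if

$$\log\mathbb E_p\exp\big(\eta\sigma\cos(2\pi\xi t/m+\varphi)\big)\le(1+\varepsilon)\eta^2/4\quad\text{for every }\varphi.$$

While some regular $\xi$ has $|\hat y(\xi)|>a_j$, take the step $w(t)=\eta\cos(2\pi\xi t/m+\varphi)$. Choose $\varphi$ from a fixed grid of size $C$ so that $\langle w,y\rangle\ge(1-\varepsilon)\eta a_j$.

Each step gains at least $(1-3\varepsilon)a_j^2/s$ and has description length $L+C$. Since $\log(6m/s)=(1+o(1))\ell$, (5) bounds the cost by $(1+O(\varepsilon))sL\ell$.

Let $K_j$ be the set of irregular frequencies at the end of level $j$. It contains $D_j$. To bound its size, expand

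$$e^{\eta\sigma\cos\varphi}=\sum_{l\in\mathbb Z}I_{|l|}(\eta)\,\sigma^le^{il\varphi},\qquad0\le I_l(\eta)\le e^{\eta^2/4}\frac{(\eta/2)^l}{l!}\quad(l\ge0).$$

An irregular $\xi$ therefore satisfies $\sum_{l\ge1}|\mathbb E_p\,\sigma^le_{l\xi}(t)|/l!\ge c\eta$.

The map $\xi\mapsto l\xi$ is at most $l$-to-one, so Parseval's identity gives $\sum_\xi|\mathbb E_p\,\sigma^le_{l\xi}(t)|^2\le6lm/s$. The inequalities of Minkowski and Chebyshev yield $|K_j|\le Cm/(s\eta^2)\le Cm/a_j^2$. The mass is at most $CLm$, and Lemma 3 tightens it. ■

*Lemma 5:* There is $B=B(\alpha,\varepsilon,R)$ such that, with probability at least $1-1/n$, for all $b$, all $y\in\mathcal Y$ and all $F\subset\mathbb Z_m$,

$$\|x^b*P_Fy\|_2^2\le(2+O(\varepsilon))\,s(y)L\ell+B\sum_{\xi\in F}|\hat y(\xi)|^2.$$

*Proof:* Put $\gamma=\widehat{x^b}/\sqrt m$ and $\omega_\xi=(|\gamma_\xi|^2-B)_+$. The left side equals $\sum_F|\gamma_\xi|^2|\hat y(\xi)|^2$, so it suffices to bound $\sum_\xi\omega_\xi|\hat y(\xi)|^2$.

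Let $P$ be a real orthogonal projection and $g$ an independent standard Gaussian vector. By (1),

$$\mathbb Ee^{(1-\varepsilon)\|Px^b\|_2^2/2}=\mathbb Ee^{\sqrt{1-\varepsilon}\,\langle Pg,x^b\rangle}\le\varepsilon^{-\operatorname{rank}P/2}.$$

Apply this to $P_{G\cup-G}$ and sum over $G\subset K$. With $\omega(K)=\sum_{\xi\in K}\omega_\xi$, this gives

$$\mathbb Ee^{(1-\varepsilon)\omega(K)/2}\le\sum_{G\subset K}(\varepsilon^{-1}e^{-B/4})^{|G|}\le\exp(\varepsilon^{-1}e^{-B/4}|K|).$$

Use the scheme of Lemma 4. By the union bound over $b$, $j$ and $M_j$, with probability at least $1-1/n$,

$$\omega(K_1\cup\dots\cup K_j)\le\frac2{1-\varepsilon}\Big(H_j+\varepsilon^{-1}e^{-B/4}\sum_{i\le j}|K_i|+3\log n\Big).$$

Multiply by $\rho^2(a_j^2-a_{j+1}^2)$, reading $a_{J+1}$ as $0$, and sum over $j$. Since nothing is missed,

$$\sum_\xi\omega_\xi|\hat y(\xi)|^2\le\frac{2\rho^2}{1-\varepsilon}\big(\text{cost}+Ce^{-B/4}m+3S\log n\big).$$

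As $s(y)L\ell\ge cm/R$, a sufficiently large $B$ completes the proof. ■

### C. An Envelope with Negligible Cost

In this subsection, the norm $\|\cdot\|$, the inner product and the average $\operatorname{Av}$ refer to the uniform probability measure on $\mathbb Z_m$.

Put $h_0=L\sqrt\ell$. Call a nonempty set $E\subset\mathbb Z_m$ *concentrating* if some function $f=|E|^{-1/2}\sum_{\xi\in E}\pm e_\xi$ satisfies

$$\operatorname{Av}|f|^2\mathbf 1\{|f|^2>h_0\}\ge\ell^{-1/10}.$$

*Lemma 6:* There is a code on subsets of $\mathbb Z_m$ with the following property. Every concentrating set $E$ has a nonempty subset $F$ that is contained in a set of size at most $e^{\sqrt L}|F|$ and description length $o(1)\,|F|$.

*Proof:* Let $\nu|E|^3$ be the number of solutions of $\xi_1+\xi_2=\xi_3+\xi_4$ in $E$. We distinguish two cases.

**Case 1: $|E|\le\exp(L^{1/10})$.** Put $\kappa=L\ell^{2/5}$. Then $\nu|E|\ge\operatorname{Av}|f|^4\ge\kappa$.

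Call a solution with four distinct entries a *quadruple*. There are at least $(\kappa-6)|E|^2$ of them. Repeatedly delete elements lying in fewer than $\kappa|E|/2$ surviving quadruples. A nonempty set $F$ remains, in which every $\xi$ lies in $q_\xi\ge\kappa|F|/2$ quadruples. Since $q_\xi\le4|F|^2$, we have $|F|\ge\kappa/8$.

Form $\Lambda\subset F$ by keeping elements independently with probability $\theta=L^{-1/8}$. Any two elements share at most $12|F|$ quadruples, and any three share at most $24$. The bounded differences inequality therefore gives two statements.

- A given $\xi\in F$ lies in at least $\theta^3q_\xi/2$ quadruples whose other entries are in $\Lambda$, except with probability $\exp(-c\theta^6q_\xi/|F|)$.
- A given pair lies in at most $13\theta^2|F|$ quadruples whose other entries are in $\Lambda$, except with probability $\exp(-c\theta^4|F|)$.

Both failure probabilities are at most $\exp(-cL^{1/4})$. We can thus fix $\Lambda$ satisfying all these statements, with $N=|\Lambda|\le2\theta|F|$.

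Consider the matrix with $N$ columns whose rows are the relations $\xi_1+\xi_2-\xi_3-\xi_4=0$ given by the quadruples in $\Lambda$. We use the following theorem of Dvir, Saraf and Wigderson [8]. Suppose a complex matrix with $N$ columns has at most $q$ nonzero entries per row and at least $r$ per column, and any two column supports share at most $t$ rows. Then its rank is at least $N-Ntq(q-1)/r$.

Our matrix therefore has rank $N-d$, where

$$d\le CN/(\theta\kappa)\le C|F|/\kappa.$$

To describe $\Lambda$, first give $N$, $d$ and $N-d$ independent rows, with length $O(N\log N)$. These rows have a nonzero maximal minor, of modulus at most $2^N$ by Hadamard's inequality. By the Smith normal form, they have at most $2^Nm^d$ solutions in $\mathbb Z_m^N$. Now name the solution that lists $\Lambda$. The total length is

$$dL+O(N\log N)\le C|F|\,(\ell^{-2/5}+\theta L^{1/10})=o(1)\,|F|.$$

The set $\Lambda+\Lambda-\Lambda$ contains $F$ and has at most $|F|^3\le e^{\sqrt L}|F|$ elements.

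**Case 2: $|E|>\exp(L^{1/10})$.** We first choose signs for $f$, a height $h=2^ih_0$ and a number $\mu\ge L^{-5}$ such that

$$\operatorname{Av}|f|^2\mathbf 1\{h<|f|^2\le2h\}\ge\mu,\qquad\mu^4h\ge c\max\{L\ell^{1/10},\,L^2\nu^{1/4}\}.\tag{6}$$

If $\nu\le L^{-4}$, use the given $f$. By pigeonholing, some $0\le i\le2L$ works with $\mu=\ell^{-1/10}/(2(i+1)^2)$.

If $\nu>L^{-4}$, take all signs positive. Then $\operatorname{Av}|f|^4=\nu|E|$ and $|f|^2\le|E|$. So $f$ has energy at least $\nu/2$ where $|f|^2>\nu|E|/2$. One of the $O(\ell)$ dyadic ranges involved satisfies (6) with $\mu=L^{-5}$.

Put $\theta=\mu^2/(L\ell^{1/20})$ and $N=\lceil\theta|E|\rceil$. Let $f_0,f_1,f_2,f_3$ be independent unbiased estimates of $f$, each obtained by sampling $N$ of its terms uniformly with replacement. Their errors $n_i=f_i-f$ satisfy $\mathbb E|n_i(t)|^p\le C\theta^{-p/2}$ for $p\le4$. Define

$$G=\{t:|f_0(t)|^2\le8h\},\qquad g=\mathbf 1_Gf_1\overline{f_2}f_3,\qquad g_*=\mathbf 1_G|f|^2f.$$

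By (6), $1/\theta=o(h)$. Markov's inequality shows that $\Pr(t\in G)\ge1/2$ when $|f(t)|^2\le2h$, and that $\Pr(t\in G)|f(t)|^4\le Ch^2$ for all $t$. Hence

$$\mathbb E\langle g_*,f\rangle\ge\frac{\mu h}2,\qquad\mathbb E\operatorname{Av}\mathbf 1_G|f|^4\le Ch,\qquad\mathbb E\|g_*\|^2\le Ch^2,\qquad\mathbb E\|g\|^2\le C(h^2+\theta^{-3}).$$

For independent uniform $\xi,\xi'\in E$ and any $\xi_0$, Cauchy–Schwarz gives $\Pr(\xi\pm\xi'+\xi_0\in E)\le\sqrt\nu$. For every fixed function $v$, it follows that

$$\mathbb E\|P_E(vn_1n_2)\|^2\le\theta^{-2}\,\mathbb E\|P_E(ve_{\xi+\xi'})\|^2\le\theta^{-2}\sqrt\nu\,\|v\|^2.$$

The same bound holds with $n_2$ conjugated. Expand $g-g_*$ in the errors, and apply this bound to the terms containing two or three of them. By (6),

$$\mathbb E\|P_E(g-g_*)\|\le C\sqrt{h/\theta}+C\theta^{-3/2}\nu^{1/4}=o(\mu h).$$

Let $K=\{\xi:|\langle g,e_\xi\rangle|\ge\mu h/(8\sqrt{|E|})\}$. Parseval's identity gives $\mathbb E|K|\le L^C|E|$. Also,

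$$\langle g_*,f\rangle\le\|g_*\|\sqrt{|E\cap K|/|E|}+\mu h/8+\|P_E(g-g_*)\|.$$

Taking expectations yields $\mathbb E|E\cap K|\ge c\mu^2|E|$. Some outcome therefore has

$$|E\cap K|-e^{-\sqrt L}|K|\ge c\mu^2|E|/2.$$

Take $F=E\cap K$. The set $K$ is determined by the parameters and the $4N$ signed samples. Its description length is at most $CNL\le C\ell^{-1/20}|F|$. ■

*Lemma 7:* There is a scheme on $\mathcal Y$ of cost $o(m)$ whose envelopes have mass at most $Cm$ and satisfy $\sum_{\xi\text{ missed}}|\hat y(\xi)|^2=o(m)$.

*Proof:* For $j<J$ put $\nu_j=a_j^2|D_j|/m$, so that $\sum_j\nu_j\le1$. We build $K_j$ as a union $K_j'\cup K_j''$, in increasing order of $j$. Write

$$f_j=\sqrt m\,P_{D_j\setminus K_j}y,\qquad f_{\le j}=\sum_{i\le j}f_i.$$

*The first set.* Apply Lemma 6 repeatedly to $D_j$, removing $F$ each time, until the remainder is not concentrating. Let $K_j'$ be the union of the described sets. Over all levels, these have cost $o(m)$ and mass at most $me^{\sqrt L}$.

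The coefficients of $f_j$ are supported on the remainder and bounded by $\rho a_j/\sqrt m$. Convexity, applied to their real and imaginary parts, gives for every $U\subset\mathbb Z_m$

$$\|\mathbf 1_Uf_j\|^2\le C(\ell^{-1/10}+h_0|U|/m)\,\nu_j.\tag{7}$$

*The second set.* Let $\vartheta^2=L\ell^{3/4}$ and $\psi(u)=(1-\vartheta/|u|)_+u$. This map is $1$-Lipschitz on $\mathbb C$, and is the gradient of the convex function $\Phi(u)=(|u|-\vartheta)_+^2/2$. Put

$$j_0=\lceil\log_\rho\ell\rceil,\qquad\kappa_j=\sum_{i\le j-j_0}\nu_ia_j/a_i,\qquad\text{so that}\quad\sum_j\kappa_j\le C/\ell.$$

The coefficients of $f_{\le j-j_0}$ have $\ell_1$ norm at most $C\sqrt m\,\kappa_j/a_j$. This function is therefore a convex combination of $0$ and the functions $\pm Ve_\xi$, $\pm iVe_\xi$, where $V$ is a power of two comparable to that bound.

Following Maurey's empirical method, let $\tilde f_j$ be the mean of $\lceil m\kappa_j/(La_j^2)\rceil$ independent draws from this combination. If $\kappa_j=0$, take $\tilde f_j=0$. Describing all the $\tilde f_j$ costs at most $Cm\sum_j\kappa_j+o(m)=o(m)$.

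Hoeffding's inequality gives, at each point,

$$\Pr(|\tilde f_j-f_{\le j-j_0}|>u)\le4e^{-cu^2/(L\kappa_j)}.$$

At $u=\vartheta/2$ this is at most $4\exp(-c\ell^{7/4})$. Moreover, $|f_{\le j-j_0}|>\vartheta/2$ on a set of density at most $4/\vartheta^2$. Treat this set and its complement separately and apply Markov's inequality. We obtain an outcome for which $g_j=\psi(\tilde f_j)$ has support of density at most $C/\vartheta^2$, and

$$\|g_j-\psi(f_{\le j-j_0})\|^2\le C\kappa_j+L^{-2}.$$

Since the $f_i$ are orthogonal, it follows that $\sum_j\|g_j-\psi(f_{\le j})\|^2\le Cj_0$. Set

$$K_j''=\{\xi:|\langle g_j,e_\xi\rangle|>a_j/(L\sqrt m)\}.$$

These sets have total mass at most $CL^3m$, and they ensure that $|\langle g_j,f_j\rangle|\le\rho\nu_j/L$.

*The missed energy.* Let $f=f_{\le J-1}$. The support of $\psi(f_{\le j})-g_j$ has density at most $C/\vartheta^2$. By convexity of $\Phi$, (7) and Cauchy–Schwarz,

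$$\operatorname{Av}\Phi(f)\le\sum_j|\langle\psi(f_{\le j}),f_j\rangle|\le\frac\rho L+C\sqrt{j_0\,\ell^{-1/10}}=o(1).$$

Finally, $y$ is $S$-sparse and $\vartheta^2S/m=o(1)$, so

$$\|f\|^2=\langle f,\sqrt m\,y\rangle\le\|f\mathbf 1_{\operatorname{supp}y}\|\le\vartheta\sqrt{S/m}+\sqrt{2\operatorname{Av}\Phi(f)}=o(1).$$

The missed energy equals $m\|f\|^2$. Lemma 3 tightens the envelope. ■

### D. Combining the Blocks

Call a block of $z\in\mathcal N$ *large* if it has more than $S/R$ nonzero entries. There are fewer than $R$ large blocks.

*Lemma 8:* There is a scheme on $\mathcal N$, of cost at most $CmR^{-1/2}$, that assigns to $z$ a partition $E_1,\dots,E_J$ of $\mathbb Z_m$, a set $F\subset\mathbb Z_m$ and vectors $\zeta_j$. The messages $M_j$ determine the indices of the large blocks, $E_j$, $F\cap E_j$ and $\zeta_j$.

Put $A(\xi)=a_j$ on $E_j$. Let $\Pi_\xi$ set the coordinates of the large blocks to zero if $\xi\in F$, and be the identity otherwise. Then:

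1. $\sum_\xi A(\xi)^2\le Cm$, and $A(\xi+h)\le C2^{|h|}A(\xi)$ for all integers $h$;
2. $\|\hat z(\xi)-\hat\zeta_j(\xi)\|_2\le a_j/R$ for $\xi\in E_j$;
3. $\|\Pi_\xi\hat z(\xi)\|_2\le CA(\xi)$ for all $\xi$;
4. $\sum_{\xi\in F}(A(\xi)^2+\|\hat z(\xi)\|_2^2)=o(m)$.

*Proof:* Give each normalized nonzero block the envelope $(K_{b,j})_j$ of Lemma 7 if the block is large, and that of Lemma 4 otherwise. Each envelope has mass at most $Cm$ and cost at most $Cm/R$. Put

$$\phi(\xi)=\sum_b\|z_b\|_2^2\sum_{h\in\mathbb Z}2^{-|h|}\sum_ja_j^2\,\mathbf 1_{K_{b,j}}(\xi+h).$$

Then $a_J^2\le\phi\le CS$, $\sum_\xi\phi(\xi)\le Cm$ and $\phi(\xi+h)\le2^{|h|}\phi(\xi)$.

Let $\mathcal E_\xi$ be independent symmetric exponential variables. Each can be written as $(g_1^2+g_2^2-g_3^2-g_4^2)/2$ with independent standard Gaussians. Apply Lemma 1 to the forms $a_j^2\sum_{\xi\in K_j}\mathcal E_\xi$. Convexity and translation invariance then give

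$$\mathbb E\max_{z\in\mathcal N}\sum_\xi\mathcal E_\xi\phi(\xi)\le CmR^{-1/2}.\tag{8}$$

We now use Talagrand's theorem on exponential processes [10]. Every finite $T\subset\mathbb R^m$ has successively finer partitions $\mathcal A_0=\{T\},\mathcal A_1,\dots$ with $|\mathcal A_i|\le2^{2^i}$ and

$$\max_{\phi\in T}\sum_i2^i\operatorname{diam}_\infty\mathcal A_i(\phi)\le C\,\mathbb E\max_{\phi\in T}\sum_\xi\mathcal E_\xi\phi(\xi).$$

Here $\mathcal A_i(\phi)$ is the cell containing $\phi$. Take $T$ to be the set of our functions $\phi$.

Message $j$ names the first cell $\mathcal A_i(\phi)$ of diameter at most $a_j^2/2$, with length $C2^i$. Grouping the levels by $i$ and using (8), the cost is at most

$$CS+C\sum_{i\ge1}2^i\operatorname{diam}_\infty\mathcal A_{i-1}(\phi)\le CmR^{-1/2}.$$

Let $K_j$ be the set of frequencies at which some member of the named cell is at least $a_j^2$. Then $\{\phi\ge a_j^2\}\subset K_j\subset\{\phi\ge a_j^2/2\}$. With $E_j=K_j\setminus\bigcup_{i<j}K_i$, we get $c\phi\le A^2\le C\phi$, which proves (1) of the list.

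Lemma 3 with $\tau=1/R$ gives item 2. Its additional cost is $o(m)$, because $\Delta=o(m)$. Listing the large blocks also costs $o(m)$.

Let $\hat w_b$ be the restriction of $\hat z_b$ to its missed frequencies. It vanishes unless the block is large. Moreover, $\sum_\xi\|\hat w(\xi)\|_2^2=o(m)$ and $\|\hat z-\hat w\|_2\le\rho\sqrt\phi\le C_0A$ pointwise, for a constant $C_0$. Define

$$F\cap E_j=\{\xi\in E_j:\|\hat\zeta_j(\xi)\|_2>(2C_0+1)a_j\}.$$

Item 3 follows. On $F$ we have $2C_0A<\|\hat z\|_2\le2\|\hat w\|_2$, which gives item 4. ■

Write $z=v+d+r$, where for $\xi\in E_j$

$$\hat v=\Pi_\xi\hat\zeta_j,\qquad\hat d=\Pi_\xi(\hat z-\hat\zeta_j),\qquad\hat r=(I-\Pi_\xi)\hat z.$$

This decomposition does not depend on the probe. By Lemma 8,

$$\|\hat v(\xi)\|_2\le CA(\xi),\qquad\|d\|_2\le C/R,\qquad\|r\|_2=o(1).\tag{9}$$

*Lemma 9:* $\mathbb E\max_{z\in\mathcal N}\|Y_d\|_2\le C\sqrt m/R$.

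*Proof:* Split the blocks by parity. By symmetrization, contraction and Jensen's inequality, we may replace the $x^b$ by independent standard complex Gaussian vectors, losing a constant factor. Then

$$\|Y_d\|_2^2=\sum_\xi|\gamma_\xi\cdot\hat d(\xi)|^2,$$

where the $\gamma_\xi=(\gamma_{b,\xi})_b$ are independent standard complex Gaussian vectors.

Let $z$ be the random maximizer. Choose $u\in\mathbb C^m$ with $\|u\|_2\le1$ and

$$\operatorname{Re}\sum_\xi u_\xi\,\gamma_\xi\cdot\hat d(\xi)\ge\tfrac14\|Y_d\|_2.\tag{10}$$

We can take the restriction of $u$ to $E_j$ to be a multiple of $1/m$ times a point of a fixed $1/2$-net of the unit sphere of $\mathbb C^{E_j}$. Append this restriction to message $j$, with length $C(|E_j|+L)$. The cost is now at most $Cm$.

Let $\gamma^{(j)}=(\gamma_\xi)_{\xi\in E_j}$, and let $\mathcal F_j$ be generated by $M_j,\gamma^{(1)},\dots,\gamma^{(j-1)}$. Conditioning on an event of probability $p$ produces relative entropy at most $\log(1/p)$. By the chain rule, the law of $\gamma^{(j)}$ given $\mathcal F_j$ has mean relative entropy, with respect to the standard Gaussian, at most the entropy of $M_j$. This is at most $\mathbb EH_j$.

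Talagrand's transportation inequality [11] states that a law of relative entropy $H$ can be mapped to the standard Gaussian with mean squared displacement at most $2H$. We obtain $\mathcal F_{j+1}$-measurable vectors $\tilde\gamma^{(j)}$ that are standard Gaussian given $\mathcal F_j$, with

$$\mathbb E\|\gamma^{(j)}-\tilde\gamma^{(j)}\|_2^2\le2\,\mathbb EH_j.$$

Replacing $\gamma$ by $\tilde\gamma$ changes the mean of the left side of (10) by at most

$$R^{-1}\Big(2\sum_ja_j^2\,\mathbb EH_j\Big)^{1/2}\le C\sqrt m/R.$$

After this replacement, the terms involving $\zeta_j$ have mean zero, since their coefficients are $\mathcal F_j$-measurable. The remaining terms equal $\operatorname{Re}\sum_{b,t}z_b(t)Z_{b,t}$, where

$$Z_{b,t}=\sum_\xi u_\xi(\Pi_\xi\tilde\gamma_\xi)_b\,\overline{e_\xi(t)}.$$

Each $Z_{b,t}$ is a sum over $j$ of conditionally Gaussian martingale differences, with total conditional variance at most $1$. Hence $\mathbb E\max_{b,t}|Z_{b,t}|\le C\sqrt{\log n}$. Since $\|z\|_1\le\sqrt S$, these terms contribute at most $C\sqrt{S\log n}=o(\sqrt m)$. ■

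*Lemma 10:* In probability, $\lambda_-(S)\ge1-o(1)$ and $\lambda_+(S)\le1+2/\alpha+o(1)$.

*Proof:* By the Weierstrass theorem, there are real trigonometric polynomials $W_\pm$ in $t/m$, of degree $D=D(\varepsilon)$, such that

$$-\varepsilon\le W_-\le\mathbf 1_{[0,k)}\le W_+\le1+\varepsilon,\qquad\sum_t(W_+-W_-)\le\varepsilon m.$$

Thus $\langle W_-Y_z,Y_z\rangle\le k\|Xz\|_2^2\le\langle W_+Y_z,Y_z\rangle$. By (4), both bounds have mean within $2\varepsilon m$ of $k$.

*The part $v$.* Let $W\in\{W_+,W_-,1\}$ and $V_j=P_{E_j}Y_v$. The map $x\mapsto V_j$ is determined by $M_j$, and has norm at most $Ca_j$ and rank at most $|E_j|$.

By item 1 of Lemma 8, frequencies within distance $D$ have levels differing by at most some $j_1\le C$. Therefore $\langle WY_v,Y_v\rangle=\sum_jQ_j$, where

$$Q_j=\langle WV_j,V_j\rangle+2\operatorname{Re}\sum_{j-j_1\le i<j}\langle WV_j,V_i\rangle.$$

Lemma 1 gives

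$$\mathbb E\max_z\big|\langle WY_v,Y_v\rangle-\mathbb E\langle WY_v,Y_v\rangle\big|\le CmR^{-1/4}.\tag{11}$$

By (4) and (9), the means of $\langle WY_v,Y_v\rangle$ and $\langle WY_z,Y_z\rangle$ differ by at most $Cm/R$. In particular, $\mathbb E\max_z\|Y_v\|_2^2\le Cm$.

*The part $r$.* We have $r_b=P_Fz_b$ on large blocks, and $r_b=0$ otherwise. On the event of Lemma 5,

$$\|Y_r\|_2\le\sum_{b\text{ large}}\|z_b\|_2\sqrt{(2+O(\varepsilon))\|z_b\|_0L\ell}+o(\sqrt m).$$

By Cauchy–Schwarz and (3),

$$\|Y_r\|_2^2\le(2+O(\varepsilon))\,k/\alpha.\tag{12}$$

*The cross term.* The spectrum of $WY_r$ lies in $F'=F+[-D,D]$, so

$$|\langle WY_v,Y_r\rangle|\le2\|P_{F'}Y_v\|_2\|Y_r\|_2.$$

By (4), (9) and items 1 and 4 of Lemma 8, $\mathbb E\|P_{F'}Y_v\|_2^2=o(m)$. The set $F'\cap E_j$ is determined by $M_{\min(j+j_1,J)}$. Lemma 1, applied to the forms $\|P_{F'}V_j\|_2^2$, yields

$$\mathbb E\max_z\|P_{F'}Y_v\|_2^2\le CmR^{-1/4}.\tag{13}$$

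Combine (11)–(13) with Lemma 9 and Markov's inequality. With probability at least $1-\varepsilon$, every $z\in\mathcal N$ satisfies

$$\big|\langle W_\pm Y_z,Y_z\rangle-k-\langle W_\pm Y_r,Y_r\rangle\big|\le2\varepsilon m+CmR^{-1/8}.$$

Choose $R$ so that $CR^{-1/8}\le\varepsilon$. By (12),

$$1-6\varepsilon-O(\varepsilon)/\alpha\le\|Xz\|_2^2\le1+6\varepsilon+(2+O(\varepsilon))/\alpha.$$

Since $\varepsilon$ was arbitrary, the lemma follows. ■

### E. The Matching Lower Bound

*Lemma 11:* In probability, $\lambda_+(S)\ge2/\alpha-o(1)$.

*Proof:* For integers $0<\xi<k/2$, put

$$\beta_\xi=\sqrt{2/k}\,\sum_{s=0}^{k-1}x_se^{2\pi i\xi s/k}.$$

The real parts are uncorrelated and have variance $1$. By (1), $\max_\xi|\beta_\xi|\le C\sqrt L$ with probability $1-o(1)$.

*Finding peaks.* Take $\lfloor k^\varepsilon\rfloor$ disjoint groups of $\lfloor k^{1-\varepsilon}/3\rfloor$ frequencies. We use the following case of [12, Corollary 2.1]. Consider a normalized sum of $k$ independent centered vectors of dimension at most $k$, with uniformly subgaussian coordinates, whose covariance is the identity. Its largest coordinate is within Kolmogorov distance $o(1)$ of that of a standard Gaussian vector.

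Each group therefore contains, with probability $1-o(1)$, a *peak*, meaning a frequency with $|\beta_\xi|^2\ge2(1-2\varepsilon)L$. By Markov's inequality, with probability $1-o(1)$ there are at least $k^\varepsilon/2$ peaks.

Put $N=\lceil\ell^2\rceil$. Greedily choose a set $\Lambda$ of $N$ peaks such that every nontrivial integer combination $\sum_\Lambda n_\xi\xi$ with $|n_\xi|\le N^2$ is at distance at least $k^{\varepsilon/2}$ from $k\mathbb Z$. This is possible because each stage excludes only $k^{\varepsilon/2+o(1)}$ frequencies.

*A test vector.* Let $u_s=\sqrt{2/(kN)}\sum_{\xi\in\Lambda}\cos(2\pi\xi s/k)$. This sequence has period $k$, and its restriction to $[0,k)$ is a unit vector. For $0\le t<T=\lfloor k/N\rfloor$,

$$\sqrt k\,(X^{\mathsf T}u)_t=\sqrt{L\ell}\,f(t)+\sum_{s=-t}^{-1}u_{s+t}(x_s-x_{s+k}),$$

where

$$f(t)=\frac1{\sqrt{NL\ell}}\sum_{\xi\in\Lambda}\operatorname{Re}\big(\beta_\xi e^{2\pi i\xi t/k}\big).$$

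With probability $1-o(1)$, all the sums $\sum_{s=-t}^{-1}(x_s-x_{s+k})e^{2\pi i\xi s/k}$ have modulus at most $C\sqrt{TL}$. The boundary term above is then at most $C\sqrt L$.

*The tail of $f$.* Fix a realization with these properties, and let $t$ be uniform on $[0,T)$. Put $\sigma^2=\sum_\Lambda|\beta_\xi|^2/(2NL)\in[1-2\varepsilon,C]$.

For fixed real $\lambda$, the coefficients of $\lambda\ell f$ have $\ell_1$ norm at most $N$ once $S$ is large. The Taylor polynomial of degree $N^2$ therefore approximates $e^{\lambda\ell f}$ uniformly within $o(1)$. By the choice of $\Lambda$, its nonconstant Fourier terms contribute at most $Ce^NNk^{-\varepsilon/2}=o(1)$ to the average over $t$.

Up to $o(1)$, we may thus replace the phases by independent uniform phases. This gives

$$\mathbb E_t\,e^{\lambda\ell f(t)}=\prod_{\xi\in\Lambda}I_0\big(\lambda|\beta_\xi|\sqrt{\ell/(NL)}\big)+o(1)=\exp\big((\lambda^2\sigma^2/2+o(1))\,\ell\big).$$

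Apply the Gärtner–Ellis theorem along subsequences on which $\sigma$ converges. It shows that $f(t)>\sqrt{2(1-3\varepsilon)}$ for at least $TL^{-1+\varepsilon-o(1)}\ge S$ values of $t$.

Restricting $X^{\mathsf T}u$ to $S$ of these coordinates gives $\lambda_+(S)\ge(2-7\varepsilon)SL\ell/k$. Now use (3). ■

*Proof of Theorem 1:* The norm of the first column tends to $1$, so Lemma 10 gives $\lambda_-(S)\to1$.

Fix an integer $p\ge1$. The form $\|Xz\|_2^2-\lambda_-(pS)\|z\|_2^2$ is positive semidefinite on every support of size $pS$. Split such a support into $p$ parts of size $S$. The triangle and Cauchy–Schwarz inequalities give

$$\lambda_+(pS)-\lambda_-(pS)\le p\,\big(\lambda_+(S)-\lambda_-(pS)\big).$$

Lemmas 10 and 11 apply at sparsity $pS$, with $\alpha/p$ in place of $\alpha$. Hence $\lambda_+(S)\ge1+2/\alpha-1/p-o(1)$. As $p$ is arbitrary, this and Lemma 10 show that $\lambda_+(S)\to1+2/\alpha$.

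For the threshold statements, note that RIP is monotone in $S$ and is impossible when $k<S$. Increase or decrease $S$ so that $\alpha=(2+\eta/2)/\delta$ or $\alpha=(2-\eta/2)/\delta$, respectively. The hypotheses on $n$ continue to hold, and the limits just proved give the two conclusions. ■

## IV. Discussion

### A. Scope of the Result

Some upper restriction on $n$ is necessary. Every RIP matrix needs on the order of $S\log(n/S)$ rows [13], so the threshold formula fails when $\log n/(\log S\log\log S)\to\infty$.

We have not treated the crossover between these regimes, bounded probes that violate (1), or training with guard intervals. The error terms in the proof decay very slowly, so the theorem should be read as an asymptotic statement.

### B. Connections with Other Works

The quadratic bound of [1] was first improved by Rauhut, Romberg and Tropp [2], and then in [3]. Both results allow an arbitrary fixed set of rows, whereas ours concerns consecutive rows. Randomly selected rows are studied in [14] and [15]. These works give sufficient conditions with unspecified constants.

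Lemmas 2–4 belong to the circle of ideas around Chang's lemma [16] and its proof by entropy minimization [17]. The closest methodological precedent is the work of Burstein, Iosevich and Krause [6] on sampled Fourier and Hadamard matrices. Decompositions by amplitude level appear earlier in [18].

Counting sets through their additive relations, as in Lemma 6, follows Green [9]. The peaks used in Lemma 11 go back to Salem and Zygmund [19].

### C. The Role of the Cyclic Group

Case 1 of Lemma 6 converts a rank bound over $\mathbb C$ into a count of solutions in $\mathbb Z_m$. This step fails in $\mathbb F_2^d$, whose many subspaces cause the known lower bound for sampled Walsh matrices [20]. In the cyclic group, it shows that additively structured spectra are too few to affect the threshold. The constant $2$ therefore comes from the spectral peaks of the probe alone.

## References

[1] J. Haupt, W. U. Bajwa, G. Raz, and R. Nowak, "Toeplitz compressed sensing matrices with applications to sparse channel estimation," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

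[2] H. Rauhut, J. Romberg, and J. A. Tropp, "Restricted isometries for partial random circulant matrices," *Appl. Comput. Harmon. Anal.*, vol. 32, 2012.

[3] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[4] E. J. Candès and T. Tao, "The Dantzig selector: Statistical estimation when $p$ is much larger than $n$," *Ann. Statist.*, vol. 35, 2007.

[5] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[6] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[7] I. Csiszár, "$I$-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, 1975.

[8] Z. Dvir, S. Saraf, and A. Wigderson, "Improved rank bounds for design matrices and a new proof of Kelly's theorem," *Forum Math. Sigma*, vol. 2, 2014.

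[9] B. Green, "Counting sets with small sumset, and the clique number of random Cayley graphs," *Combinatorica*, vol. 25, 2005.

[10] M. Talagrand, "The supremum of some canonical processes," *Amer. J. Math.*, vol. 116, 1994.

[11] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[12] V. Chernozhukov, D. Chetverikov, and K. Kato, "Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors," *Ann. Statist.*, vol. 41, 2013.

[13] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, 2010.

[14] M. Huang, Y. Pang, and Z. Xu, "Improved bounds for the RIP of subsampled circulant matrices," arXiv:1808.07333, 2018.

[15] S. Mendelson, H. Rauhut, and R. Ward, "Improved bounds for sparse recovery from subsampled random convolutions," *Ann. Appl. Probab.*, vol. 28, 2018.

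[16] M.-C. Chang, "A polynomial bound in Freiman's theorem," *Duke Math. J.*, vol. 113, 2002.

[17] J. R. Lee, "Covering the large spectrum and generalized Riesz products," *SIAM J. Discrete Math.*, vol. 31, 2017.

[18] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Geometric Aspects of Functional Analysis*, Springer, 2017.

[19] R. Salem and A. Zygmund, "Some properties of trigonometric series whose terms have random signs," *Acta Math.*, vol. 91, 1954.

[20] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Walsh matrices," *Discrete Analysis*, 2023.
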